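\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}}

\title{The detection boundary for a change in the autocovariance function of polynomially strong mixing processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How small a change in the autocovariance function of a time series can be detected when only a moment bound and a mixing rate are assumed? We answer this for centered processes with a bounded $p$-th moment, $2<p<\infty$, and strong mixing coefficients $O(j^{-b})$, where $c=b(1-2/p)>1/2$. There is a single change, at an unknown fraction of the sample bounded away from $0$ and $1$, and its size is the $\ell^2$ distance over all lags. The minimax detection boundary is, up to constants,
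$$n^{-2b/(4b+1)}+n^{-(2c-1)/(2b+2)}.$$
It is attained by a permutation test, tuned to $(p,b)$, that keeps its asymptotic level for every strictly stationary absolutely regular process. For tests that must keep a small level for every strictly stationary \emph{strong mixing} process, and that do not know the constant in the mixing bound, the first term becomes $n^{-b/(2b+1)}$. This second boundary equals the minimax rate for estimating the whole autocovariance function. The tests rest on a new estimator, which screens blocks of data by their own Box--Pierce statistics.
\end{abstract}

\noindent MSC: Primary 62M10, 62G10, Secondary 62C20, 60G10.\\
Key words and Phrases: change point, strong mixing, absolute regularity, minimax testing, autocovariance function.

\section{Introduction}

The statistical study of change points goes back to Page (1954), whose cumulative sums are still its main tool. An account of the classical theory is given by Cs\"org\H{o} and Horv\'ath (1997).

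For changes in second order structure, Incl\'an and Tiao (1994) treated the variance. Lee et al.\ (2003) and Berkes et al.\ (2009) treated finitely many autocovariances of a linear process. Picard (1985), Giraitis and Leipus (1992) and Preuss et al.\ (2015) reached all lags through the periodogram. Optimality results are more recent. Casini and Perron (2021) found the minimax rate for a break in a time varying spectrum at some frequency, under cumulant and physical dependence conditions. The work closest to ours is Nadin et al.\ (2026). For two independent Gaussian samples with $s$-H\"older spectral densities, they attain the $L^2$ separation rate $n^{-2s/(4s+1)}$, which is familiar from Ingster and Suslina (2003).

In this article dependence is restricted only through mixing. For a random sequence $X$ and $j\ge1$ let
\begin{equation}
\alpha_X(j)=\sup_t\sup_{A,B}|P(A\cap B)-P(A)P(B)|,
\end{equation}
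where $A\in\sigma(X_s:s\le t)$ and $B\in\sigma(X_s:s\ge t+j)$. Let $\beta_X(j)$ be the supremum over $t$ of the total variation distance between the joint law of these two parts of the sequence and the product of their laws. The sequence is \emph{strong mixing} if $\alpha_X(j)\to0$. It is \emph{absolutely regular} if $\beta_X(j)\to0$, which is a stronger property; see Bradley (2005).

The covariance inequality of Davydov (1968) and the invariance principles of Herrndorf (1985) and Doukhan et al.\ (1994) allow inference for such sequences without a model. On this basis Azizzadeh and Rezakhah (2012) proposed a CUSUM test, assuming $p>4$ moments and $\sum_j\alpha_X(j)^{1-4/p}<\infty$, and more than eight moments for studentization. Their alternative is any change in the autocovariance function. Their statistic, however, uses a fixed number of lags, and its power is studied by simulation. This leaves open which changes can be detected under assumptions of this kind, and by what test.

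We determine the exact order of the smallest detectable change under polynomial mixing rates, including all those allowed by their condition. No Gaussianity, linearity, smoothness or cumulant condition is imposed. We know of no earlier sharp detection rate for this class. The answer has two unexpected features.

First, it is not the answer that smoothness suggests. If $\alpha_X(j)=O(j^{-b})$, the best uniform bound on the autocovariances is $O(h^{-c})$, with $c=b(1-2/p)$. This corresponds to smoothness $c-1/2$. Yet for $b(1-4/p)\ge7/4$ the boundary is the Gaussian one for smoothness $b$, and does not involve $p$. The reason is that dependence larger than the mixing coefficient can only come from stretches of data that look unusual on their own.

Second, the two mixing conditions lead to different boundaries. Keeping the level for all absolutely regular processes costs nothing in the rate. Keeping it for all strong mixing processes, with no knowledge of the constant in the mixing bound, makes detection as hard as estimation.

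Section 2 states the results and constructs the estimator and the tests. Section 3 proves the lower bounds by means of two linear models and one nonlinear model. Section 4 concludes.

\section{Main results}

Fix $2<p<\infty$, $b>0$ and $0<\tau<1/2$. Put
\begin{equation}\label{ac}
a=b(1-4/p),\qquad c=b(1-2/p)=(a+b)/2,\qquad\text{and assume } c>1/2 .
\end{equation}
For $K>0$ let $\mathcal P_K$ be the class of real strictly stationary processes with
$$EX_t=0,\qquad E|X_t|^p\le1,\qquad \alpha_X(j)\le Kj^{-b}\quad(j\ge1).$$
The condition of Azizzadeh and Rezakhah (2012) corresponds to $a>1$. We write $\|\cdot\|$ for the Euclidean norm of a vector or a sequence. Autocovariance functions are indexed by $h\ge0$, so that $\|\gamma\|^2=\sum_{h\ge0}\gamma(h)^2$. This norm is equivalent to the $L^2$ norm of the spectral density.

The alternative $\mathcal A_n(\rho,K)$ consists of the laws of $(X_1,\dots,X_n)$ with $\alpha_X(j)\le Kj^{-b}$ that have the following property. For some $k\in[\tau n,(1-\tau)n]$, the vectors $(X_1,\dots,X_k)$ and $(X_{k+1},\dots,X_n)$ are distributed as stretches of two members of $\mathcal P_K$, whose autocovariance functions satisfy $\|\gamma_1-\gamma_2\|\ge\rho$. The two vectors may be dependent. For a possibly randomized test $\phi_n$ let
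$$\Pi_n(\phi_n,\rho,K)=\inf_{\mathcal A_n(\rho,K)}E\phi_n ,$$
with value $1$ if the alternative is empty. Define
\begin{equation}\label{rates}
\delta_n=n^{-\frac{2b}{4b+1}}+n^{-\frac{2c-1}{2b+2}},\qquad
\delta_n^*=n^{-\frac{b}{2b+1}}+n^{-\frac{2c-1}{2b+2}} .
\end{equation}
Let $\{Z_t\}$ be i.i.d.\ standard normal and $\sigma=\frac14(E|Z_0|^p)^{-1/p}$. We write $E_0$ for expectation under the white noise $\{\sigma Z_t\}$, which belongs to every null hypothesis considered below.

\head{Theorem 1:} {\it Assume \eqref{ac}, and let $K>0$ and $0<\eta<1$.
\begin{itemize}
\item[(i)] There are tests with $\sup_{\mathcal P_K}E\phi_n\le\eta$ for large $n$, such that $\Pi_n(\phi_n,\rho_n,K)\to1$ whenever $\rho_n/\delta_n\to\infty$.
\item[(ii)] If $\rho_n/\delta_n\to0$, then all tests satisfy $\Pi_n(\phi_n,\rho_n,K)\le E_0\phi_n+o(1)$.
\end{itemize}}

One would prefer the level of a test not to depend on a moment bound or a mixing rate. Call a sequence of tests \emph{$\alpha$-valid at level $\eta$} if $\limsup_nE\phi_n\le\eta$ for each strictly stationary strong mixing process. Call it \emph{$\beta$-valid at level $\eta$} if this holds for each strictly stationary absolutely regular process.

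\head{Theorem 2:} {\it Assume \eqref{ac}, and let $0<\eta<1$.
\begin{itemize}
\item[(i)] There is a sequence of tests, $\beta$-valid at level $\eta$, such that $\Pi_n(\phi_n,\rho_n,K)\to1$ for every $K$ whenever $\rho_n/\delta_n\to\infty$.
\item[(ii)] There is a sequence of randomized tests, $\alpha$-valid at level $\eta$, such that $\Pi_n(\phi_n,\rho_n,K)\to1$ for every $K$ whenever $\rho_n/\delta^*_n\to\infty$.
\item[(iii)] If $\{\phi_n\}$ is $\alpha$-valid at level $\eta$ and $\rho_n/\delta_n^*\to0$, then
$$\inf_{K>0}\ \limsup_{n\to\infty}\Pi_n(\phi_n,\rho_n,K)\le\frac{e\,\eta}{1-2\tau}.$$
\end{itemize}}

The rate in (i) is optimal by Theorem 1(ii). The rate in (ii) is optimal by (iii), for levels $\eta<(1-2\tau)/e$. The first term of $\delta_n$ dominates exactly when $a\ge(7b+1)/(4b+1)$. The two boundaries differ by a power of $n$ exactly when $a>(3b+1)/(2b+1)$, in particular when $a\ge3/2$.

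The proofs need three lemmas. From now on sample sizes are large, and $\lesssim$ hides constants that depend only on the fixed parameters. We write $|U|_s=(E\|U\|^s)^{1/s}$, and $\int$ denotes the average over $[-\pi,\pi]$. For $x,y\in\mathbb R^d$, extended by zero, let $\hat x(\lambda)=\sum_tx_te^{it\lambda}$ and $(x\star y)(h)=\sum_tx_ty_{t+h}$, $h\in\mathbb Z$. Then
\begin{equation}\label{young}
\|x\star y\|^2=\int|\hat x|^2|\hat y|^2\le d\,\|x\|^2\|y\|^2 .
\end{equation}

\head{Lemma 1:} {\it (Dehling and Philipp, 1982) Let $U,V$ take values in a separable real Hilbert space, and let $\alpha$ be the strong mixing coefficient between $\sigma(U)$ and $\sigma(V)$. If $1/s+1/t<1$, including the case $s=t=\infty$, then, with an absolute constant $C$,
$$|E\ip UV-\ip{EU}{EV}|\le C\alpha^{1-1/s-1/t}|U|_s|V|_t .$$}

In particular, on $\mathcal P_K$,
\begin{equation}\label{tail}
|\gamma(h)|\lesssim(1+h)^{-c},\qquad \sum_{h\ge D}\gamma(h)^2\lesssim D^{1-2c}.
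\end{equation}
The next lemma is the key to the upper bounds. It controls all cross-covariances of two blocks at once, with no factor depending on their length.

\head{Lemma 2:} {\it Let $g,g'$ be random vectors in $\mathbb R^d$ with mixing coefficient $\alpha$. If $\|g\star g\|\le t$ and $\|g'\star g'\|\le t$ almost surely, then
$$\|E(g\star g')-Eg\star Eg'\|\le C\alpha t .$$}

\head{Proof of Lemma 2:} Let $v$ be a finitely supported real sequence with $\|v\|=1$, and write $\hat v=|\hat v|e^{i\theta}$. Put $U=|\hat v|^{1/2}\hat g$ and $V=|\hat v|^{1/2}e^{-i\theta}\hat g'$. Regard complex $L^2[-\pi,\pi]$ as a real Hilbert space. By Parseval's identity, $\ip{g\star g'}v=\ip UV$ and $\ip{Eg\star Eg'}v=\ip{EU}{EV}$. Moreover
$$\|U\|^2=\int|\hat v||\hat g|^2\le\Big(\int|\hat g|^4\Big)^{1/2}=\|g\star g\|\le t,$$
and likewise $\|V\|^2\le t$. Apply Lemma 1 and take the supremum over $v$. $\Box$

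\head{Lemma 3:} {\it Let $X$ be centered and strictly stationary with a finite fourth moment. Suppose that for $t_1\le t_2\le t_3\le t_4\le t_1+2d$ and $i=1,2,3$,
$$|\Cov(X_{t_1}\cdots X_{t_i},\,X_{t_{i+1}}\cdots X_{t_4})|\le w/(1+t_{i+1}-t_i).$$
Then, for any intervals $I_h$ of at most $d$ integers,
$$\sum_{h=0}^{d-1}E\Big(\sum_{t\in I_h}X_tX_{t+h}\Big)^2\lesssim d^2(w+\|\gamma\|^2).$$}

\head{Proof of Lemma 3:} We split at the largest gap, as in Doukhan and Louhichi (1999). The sum is at most $2d\sum_{0\le h,j<d}|EX_0X_hX_jX_{j+h}|$. With $u=\min(h,j)$ and $v=\max(h,j)$, the gaps between the four times are $u,\ v-u,\ u$. The largest is at least $v/2$, so the expectation is at most $w/(1+v/2)+\gamma(u)^2$ in absolute value. Each $v$ arises from $2v+1$ pairs $(h,j)$, and each $u$ from at most $2d$ pairs. $\Box$

\subsection{Screened estimation of the autocovariance function}

Suppose that $X_1,\dots,X_N$ is observed. Let $D$ be the largest power of two not exceeding $N^{1/(b+1)}$. We define two estimators $\tilde\gamma^{(q)}$, $q=1,2$, both equal to zero at lags $h\ge D$.

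If $a\le1$, both are ordinary sample autocovariances:
\begin{equation}\label{plain}
\tilde\gamma^{(q)}(h)=\frac1{mD}\sum_{t=1}^{mD}X_tX_{t+h},\qquad 0\le h<D,\quad m=\lfloor N/D\rfloor-1 .
\end{equation}

If $a>1$, put $L=N^{q/(2qb+1)}$. At lags $h=0,1$ use $(N-h)^{-1}\sum_{t\le N-h}X_tX_{t+h}$. The remaining lags are divided into the ranges $[2d,4d)$, for $d=1,2,4,\dots,D/4$. For each such $d$ form the blocks
$$x_i=d^{-1/2}(X_{(i-1)d+1},\dots,X_{id}).$$
Call block $i$ \emph{quiet} if
$$d\ge L\quad\text{and}\quad\|x_i\star x_i\|\le d/L .$$
Here $\|x_i\star x_i\|^2$ is the sum of the squared sample autocovariances of the block, an unnormalized form of the statistic of Box and Pierce (1970). Let $g_i=x_i$ if block $i$ is quiet, and $g_i=0$ otherwise. With $m=\lfloor N/d\rfloor-4$ and $\ell\in\{2,3,4\}$, put
$$Y_{i,\ell}=x_i\star x_{i+\ell}-g_i\star g_{i+\ell},\qquad \bar Y_\ell=\frac1m\sum_{i=1}^mY_{i,\ell},\qquad \bar g=\frac1m\sum_{i=1}^mg_i,$$
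\begin{equation}\label{screen}
\tilde\gamma^{(q)}(h)=\sum_{\ell=2}^4(\bar Y_\ell+\bar g\star\bar g)(h-\ell d),\qquad 2d\le h<4d .
\end{equation}
Thus products of two quiet blocks are discarded, and are replaced by an estimate of the mean they would have if the blocks were independent.

To measure the noise, let $\|\cdot\|_{S_1}$ be the trace norm and $\|\cdot\|_{S_2}$ the Hilbert--Schmidt norm. For a random vector $W$ put
$$\nu_q(W)=\|E\,W\otimes W\|_{S_q}^{1/2},\qquad q=1,2 .$$
This is the Schatten $2q$-norm of the map $v\mapsto\ip Wv$ into $L^2(P)$. Hence $\nu_q$ satisfies the triangle inequality. It does not increase when $W$ is centered, multiplied by an indicator, or mapped by a linear contraction. Also $\nu_2(W)\le\nu_1(W)=|W|_2$ and $E\ip Wv^2\le\nu_2(W)^2\|v\|^2$.

\head{Theorem 3:} {\it Assume \eqref{ac}. Uniformly over $\mathcal P_K$:
\begin{itemize}
\item[(i)] $E\|\tilde\gamma^{(1)}-\gamma\|\lesssim\delta^*_N$.
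\item[(ii)] $\tilde\gamma^{(2)}-\gamma=W+R$, where $W$ and $R$ are functions of $X_1,\dots,X_N$ satisfying
$$E\|R\|\lesssim\delta_N,\qquad\nu_2(W)\lesssim\delta_N,\qquad \nu_1(W)\lesssim N^{b/4}\delta_N .$$
\end{itemize}}

\head{Proof:} There are five steps. In Steps 1--4 we assume $a>1$, so that $p>4$ and $b>c>a>1$.

\step{Step 1: Blocks that are not quiet carry little energy.}
By \eqref{tail}, $F=\sum_{h\in\mathbb Z}|\gamma(|h|)|\lesssim1$. For a block $x$ of length $d$,
\begin{equation}\label{block}
|x|_p\le1,\qquad E|\hat x(\lambda)|^2\le F,\qquad E\,x\otimes x\le(F/d)I .
\end{equation}
The vectors $g$ and $z=x-g$ are $x$ times an indicator, so they satisfy the same bounds. Let $s_d=E\|z\|^2\le1$.

By Lemma 1, Lemma 3 applies with $w\lesssim1$, and gives $E\|x\star x\|^2\lesssim1$. Lemma 1 also gives $\operatorname{Var}\|x\|^2\lesssim1/d$. On the event $\|x\|^2>2$ we have $\|x\|^2\le2(\|x\|^2-E\|x\|^2)^2$. So for $d\ge L$,
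$$s_d\le2P(\|x\star x\|>d/L)+2\operatorname{Var}\|x\|^2\lesssim(L/d)^2+1/d .$$
Consequently, for every $d$,
\begin{equation}\label{energy}
d\,s_d\lesssim\min(d,L^2/d)+1 .
\end{equation}

\step{Step 2: The remainder.}
We have $E(x_i\star x_{i+\ell})(h-\ell d)=(1-|h-\ell d|/d)_+\,\gamma(h)$. For $2d\le h<4d$, these weights sum to one over $\ell=2,3,4$. Put $\mu=Eg_1$ and $\kappa_\ell=E(g_1\star g_{1+\ell})-\mu\star\mu$. On this range of lags,
\begin{equation}\label{decomp}
\tilde\gamma^{(q)}(h)-\gamma(h)=\sum_{\ell=2}^4\big\{(\bar Y_\ell-E\bar Y_\ell)-\kappa_\ell+(\bar g\star\bar g-\mu\star\mu)\big\}(h-\ell d).
\end{equation}
Let $W$ collect the terms $\bar Y_\ell-E\bar Y_\ell$ for all $d$, together with the errors at lags $0$ and $1$. Let $R$ be the rest of $\tilde\gamma^{(q)}-\gamma$.

For $d<L$ we have $\kappa_\ell=0$. For $d\ge L$, Lemma 2 gives $\|\kappa_\ell\|\lesssim d^{1-b}/L$, since the two blocks are more than $d$ apart. As $b>1$, these bounds sum over $d$ to $O(L^{-b})$.

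Next let $u=\bar g-\mu$. By Lemma 1 and $|\hat g|\le\sqrt d\,\|x\|$, the covariance of $\hat g_i(\lambda)$ and $\hat g_{i+k+1}(\lambda)$ is $O(d(kd)^{-c})$ for $k\ge1$. With \eqref{block} and $c>1$, this gives $E|\hat u(\lambda)|^2\lesssim1/m$, uniformly in $\lambda$. Also $\|\mu\|^2\le F/d$ by \eqref{block}. Since $m\asymp N/d$, \eqref{young} yields
$$E\|\mu\star u\|^2\lesssim\|\mu\|^2/m\lesssim1/N,\qquad E\|u\star u\|\le\sqrt d\,E\|u\|^2\lesssim d^{3/2}/N .$$
Now $\bar g\star\bar g-\mu\star\mu=\mu\star u+u\star\mu+u\star u$, and $D^{3/2}/N\le D^{1/2-c}$. Summing over $d$, and using \eqref{tail} for the lags $h\ge D$, we get
\begin{equation}\label{rem}
E\|R\|\lesssim L^{-b}+N^{-1/2}\log N+D^{1/2-c}.
\end{equation}

\step{Step 3: One pair of blocks.} We show that for $j=1,2$,
\begin{equation}\label{pair}
\nu_j(Y_{i,\ell})^2\lesssim d^{-1}(ds_d)^{1/j}+d^{1-a}.
\end{equation}
Let unprimed vectors refer to block $i$, and primed ones to block $i+\ell$. Then $Y_{i,\ell}=z\star x'+g\star z'$, and $g\star z'$ is $x\star z'$ times an indicator. It is enough to treat $z\star x'$, because the same argument applies to $x\star z'$, which is the reflection of $z'\star x$.

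Let $M_z$ be the map $y\mapsto z\star y$ on $\mathbb R^d$. It satisfies
$$\|M_z\|_{S_2}^2=d\|z\|^2,\qquad \|M_z^*v\|^2\le\int|\hat z|^2|\hat v|^2 .$$
We compare $S=E[M_z(x'\otimes x')M_z^*]$ with $S^\circ=E[M_z\,E(x'\otimes x')\,M_z^*]$. By \eqref{block}, $0\le S^\circ\le(F/d)E\,M_zM_z^*$. Hence $S^\circ$ has operator norm at most $F^2/d$ and trace at most $Fs_d$. It follows that $\|S^\circ\|_{S_j}\lesssim d^{-1}(ds_d)^{1/j}$.

Let $A$ be any matrix of operator norm at most one. Put $U=M_z^*AM_z$ and $V=x'\otimes x'$. With the Hilbert--Schmidt inner product,
$$\tr A(S-S^\circ)=E\ip UV-\ip{EU}{EV}.$$
Here $\|U\|_{S_2}\le d\|z\|^2$ and $\|V\|_{S_2}=\|x'\|^2$. Lemma 1 with $s=t=p/2$ bounds the right side by $O(d^{1-a})$. Taking the supremum over $A$ gives $\|S-S^\circ\|_{S_1}\lesssim d^{1-a}$, and \eqref{pair} follows.

\step{Step 4: The noise.}
By \eqref{young}, $|Y_{i,\ell}|_{p/2}\le\sqrt d$. For $k\ge1$, the data used by $Y_{i,\ell}$ and $Y_{i+6k,\ell}$ are at least $kd$ apart. Apply Lemma 1 to $AY_{i,\ell}$ and $Y_{i+6k,\ell}$, with $A$ as above. It shows that the cross-covariance matrix of $Y_{i,\ell}$ and $Y_{i+6k,\ell}$ has trace norm $O(d^{1-a}k^{-a})$, which is summable in $k$. Splitting the indices $i$ into residue classes modulo $6$ and using \eqref{pair}, we obtain
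$$\nu_j(\bar Y_\ell-E\bar Y_\ell)^2\lesssim N^{-1}\{(ds_d)^{1/j}+d^{2-a}\}.$$
The estimates at lags $0$ and $1$ have variance $O(1/N)$ by Lemma 1. We sum over $d$ by the triangle inequality, using \eqref{energy} and $D^{2-a}/N\asymp D^{1-2c}$:
\begin{equation}\label{noise}
\nu_j(W)\lesssim N^{-1/2}L^{1/(2j)}+N^{-1/2}\log N+D^{1/2-c},\qquad j=1,2 .
\end{equation}
Our choices give $L^{-b}=N^{-1/2}L^{1/(2q)}=N^{-qb/(2qb+1)}$ and $D^{1/2-c}\asymp N^{-(2c-1)/(2b+2)}$. So \eqref{rem} and \eqref{noise} with $j=q$ prove (i) and the first two bounds in (ii). For $q=2$ and $j=1$ we get $\nu_1(W)\lesssim L^{1/4}\delta_N\le N^{b/4}\delta_N$.

\step{Step 5: The case $a\le1$.}
We show that \eqref{plain} satisfies $E\|\tilde\gamma-\gamma\|\lesssim D^{1/2-c}$. This gives both assertions, with $W=0$.

Let $\theta=D^{b/p}$. Let $X_t'$ be $X_t1\{|X_t|\le\theta\}$ minus its mean, and let $X''=X-X'$. Then $|X'_t|\le2\theta$, $|X_t'|_p\le2$ and $|X_t''|_{p/(p-1)}\le2\theta^{2-p}=2D^{-c}$. Write
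$$X_tX_{t+h}-X_t'X_{t+h}'=X_t''X_{t+h}+X_t'X_{t+h}'',$$
sum over $t\le mD$, and group the terms by the time index of $X''$. As a vector in $h$, the result is a sum of $O(mD)$ terms $X_s''V$, where $V$ has $D$ coordinates and $|V|_p\le2\sqrt D$. By H\"older's inequality, replacing $X$ by $X'$ changes $\tilde\gamma$ by $O(D^{1/2-c})$ in expected norm. The same bound then holds for the change in $E\tilde\gamma$.

In view of \eqref{tail}, it remains to bound $(mD)^{-1}E\|\sum_{i\le m}B_i\|$, where
$$B_i=\Big(\sum_{(i-1)D<t\le iD}(X_t'X_{t+h}'-EX_t'X_{t+h}')\Big)_{0\le h<D}.$$
Lemma 3 applies to $X'$ with $d=D$ and $w\lesssim D^{1-a}$. For $p>4$ this follows from Lemma 1, and for $p\le4$ from $E(X_t')^4\lesssim\theta^{4-p}=D^{-a}$. The autocovariances of $X'$ also satisfy \eqref{tail}. Thus $E\|B_i\|^2\lesssim D^{3-a}$. Moreover $\|B_i\|\lesssim D^{3/2}\theta^2$.

For $y>0$ let $\psi(s)=(y^2+\|s\|^2)^{1/2}$. Concavity of the square root gives
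$$\psi(s+B)\le\psi(s)+\ip{s/\psi(s)}B+\|B\|^2/(2y).$$
Apply this along the partial sums of the $B_i$ in one residue class modulo $3$. The data used by each new term are at least $D$ apart from those used before, and $\|s/\psi(s)\|\le1$. By Lemma 1, each middle term therefore has expectation $O(D^{-b}D^{3/2}\theta^2)=O(D^{3/2-c})$. Choosing $y^2=mD^{3-a}$ gives
$$\frac1{mD}E\Big\|\sum_{i\le m}B_i\Big\|\lesssim(D^{1-a}/m)^{1/2}+D^{1/2-c}\lesssim D^{1/2-c},$$
because $m\asymp D^b$. $\Box$

\subsection{Test statistics}

Fix an integer $r\ge2$ and let $N=\lfloor\tau n/(2r)\rfloor$. Segments $1,\dots,r$ of the sample are the index sets $((2i-2)N,(2i-1)N]$. Segments $r+1,\dots,2r$ are their images under $t\mapsto n+1-t$, numbered in time order. Any two segments are at least $N$ apart. Under the alternative, the change separates those in $A_0=\{1,\dots,r\}$ from the others.

Let $\tilde\gamma_i$ be the estimator $\tilde\gamma^{(2)}$ computed on segment $i$. For $A\subset\{1,\dots,2r\}$ with $r$ elements, define
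\begin{equation}\label{T}
T(A)=\frac1{r^2(r-1)^2}\sum_{\substack{i,i'\in A\\ i\ne i'}}\ \sum_{\substack{j,j'\notin A\\ j\ne j'}}\ip{\tilde\gamma_i-\tilde\gamma_j}{\tilde\gamma_{i'}-\tilde\gamma_{j'}} .
\end{equation}
Removing the diagonal terms is the device of Chen and Qin (2010). Calibration from a fixed number of nearly independent groups follows Ibragimov and M\"uller (2010) and Canay et al.\ (2017).

\head{Lemma 4:} {\it Let the data follow a member of $\mathcal A_n(\rho,K)$, with $\Delta=\gamma_1-\gamma_2$, or a member of $\mathcal P_K$, with $\Delta=0$. For $M\ge1$, outside an event of probability $\lesssim1/M$,
$$\big|T(A)-s(A)\|\Delta\|^2\big|\le4M^3(\delta_n^2+\delta_n\|\Delta\|)\quad\text{for all }A.$$
Here $s(A_0)=1$, and $s(A)\le1-r^{-2}$ unless $A$ is $A_0$ or its complement.}

\head{Proof:} Let $Q_i=W_i+R_i$ be the estimation error on segment $i$, decomposed as in Theorem 3(ii). Let $Q_i'=Q_i$ if $\|R_i\|\le M\delta_n$ and $\|W_i\|\le MN^{b/4}\delta_n$, and let $Q_i'=0$ otherwise. Then
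$$P(Q_i'\ne Q_i)\lesssim1/M,\qquad\nu_2(Q_i')\lesssim M\delta_n,\qquad\|Q_i'\|\le2MN^{b/4}\delta_n.$$
For $i\ne j$, Lemma 1 applied to $Q_i'\otimes Q_i'$ and $Q_j'\otimes Q_j'$ gives
$$E\ip{Q_i'}{Q_j'}^2\lesssim\nu_2(Q_i')^2\nu_2(Q_j')^2+N^{-b}(MN^{b/4}\delta_n)^4\lesssim M^4\delta_n^4 .$$
Also $E\ip{Q_i'}\Delta^2\lesssim M^2\delta_n^2\|\Delta\|^2$. By Markov's inequality, outside an event of probability $\lesssim1/M$, we have $|\ip{Q_i}{Q_j}|\le M^3\delta_n^2$ and $|\ip{Q_i}\Delta|\le M^3\delta_n\|\Delta\|$ for all $i\ne j$.

With $e_i=1\{i\in A_0\}$ we have $\tilde\gamma_i-\tilde\gamma_j=(e_i-e_j)\Delta+Q_i-Q_j$. The stated bound follows, where $s(A)$ is the average of $(e_i-e_j)(e_{i'}-e_{j'})$ over the indices in \eqref{T}. If $A$ is neither $A_0$ nor its complement, then $e_i=e_j$ for at least one of the $r^2$ pairs $(i,j)$. $\Box$

\head{Proof of Theorem 1(i):} Take $r=2$ and reject when $T(A_0)>4M_0^3\delta_n^2$. By Lemma 4, the level is at most $\eta$ if the constant $M_0$ is large enough. If $\rho_n/\delta_n\to\infty$, Lemma 4 with arbitrarily large $M$ shows that the power tends to one uniformly. $\Box$

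\head{Proof of Theorem 2(i):} Reject when $T(A_0)>T(A)$ for every $A$ other than $A_0$ and its complement. The power statement follows from Lemma 4.

For any strictly stationary process the $2r$ segments have a common law. Their joint law is within $2r\beta_X(N)$ of the product law in total variation. Under the product law, each of the $\frac12\binom{2r}r$ partitions $\{A,A^c\}$ is equally likely to be the unique maximizer of $T$. Therefore
$$E\phi_n\le2\binom{2r}r^{-1}+2r\beta_X(N).$$
Choose $r$ so that the first term is at most $\eta$. $\Box$

\head{Proof of Theorem 2(ii):} We use a random projection, an idea employed in testing by Cuesta-Albertos et al.\ (2006). Let $\xi_0,\xi_1,\dots$ be i.i.d.\ standard normal and independent of the data. Let $U_i=\sum_h\xi_h\tilde\gamma^{(1)}_i(h)$, where $\tilde\gamma^{(1)}_i$ is computed on segment $i$. Reject when $U_1,\dots,U_r$ are all strictly below, or all strictly above, each of $U_{r+1},\dots,U_{2r}$.

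For a strictly stationary process, condition on $\xi$ and take a median of the common law of the $U_i$. On rejection, one of the two groups lies strictly on one side of this median. Each of these four events is an intersection of $r$ events of probability at most $1/2$, determined by different segments. Therefore
\begin{equation}\label{level}
E\phi_n\le4\{2^{-r}+r\alpha_X(N)\}.
\end{equation}
Choose $r$ with $2^{2-r}\le\eta$.

Under the alternative let $Q_i$ be the error of $\tilde\gamma^{(1)}_i$. The test rejects if $|\sum_h\xi_h\Delta(h)|>2\max_i|\sum_h\xi_hQ_i(h)|$. The left side is distributed as $\|\Delta\|\,|Z_0|$. The right side has expectation $O(\delta_n^*)$ by Theorem 3(i). So the power tends to one uniformly when $\rho_n/\delta_n^*\to\infty$. $\Box$

\head{Example:} Let $p=8$. For $b=4$ we have $\delta_n\asymp n^{-8/17}$ and $\delta_n^*\asymp n^{-4/9}$. The Gaussian testing rate for the smoothness $c-1/2=5/2$ implied by \eqref{tail} would be $n^{-5/11}$, which is slower than $\delta_n$. For $b=3$ the second term of $\delta_n$ dominates, and $\delta_n\asymp n^{-7/16}$, $\delta_n^*\asymp n^{-3/7}$.

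\medskip
Knowledge of $p$ and $b$ can be dispensed with, at the cost of an arbitrarily small power of $n$.

\head{Corollary 1:} {\it Let $\epsilon>0$ and $0<\eta<1$. There is one sequence of tests, $\beta$-valid at level $\eta$, with $\Pi_n(\phi_n,n^\epsilon\delta_n,K)\to1$ for all $(p,b)$ satisfying \eqref{ac} and all $K$. The same holds with $\alpha$-validity and $\delta_n^*$.}

\head{Proof:} The tests of Theorem 2 depend on $(p,b)$ only through $b$ and the choice between \eqref{plain} and \eqref{screen}. Take an integer $H>\max(3,2/\epsilon)$. Run both versions, at level $\eta/(2H)$, for each $b'$ with $1/(b'+1)\in\{1/H,\dots,(H-1)/H\}$. Reject if any of them rejects.

For fixed $p$, the exponents in \eqref{rates} are $2$-Lipschitz functions of $1/(b+1)$. Since $b>1/2$, some $b'\le b$ in the grid changes them by less than $\epsilon$. If $b'(1-2/p)>1/2$, apply Theorem 2 to the larger class with parameters $(p,b')$. Otherwise $n^\epsilon\delta_n\to\infty$, and by \eqref{tail} the alternative is eventually empty. $\Box$

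\section{Least favourable models}

We use the following standard facts; see Bradley (2005).
\begin{itemize}
\item The coefficient $\alpha$ is at most a quarter of the maximal correlation.
\item For jointly Gaussian families, the maximal correlation is the supremum of the correlations of linear combinations (Kolmogorov and Rozanov, 1960).
\item Let $(\mathcal F_i,\mathcal G_i)$ be countably many independent pairs of $\sigma$-fields. Then $\alpha(\vee\mathcal F_i,\vee\mathcal G_i)\le\sum_i\alpha(\mathcal F_i,\mathcal G_i)$. The maximal correlation of $\vee\mathcal F_i$ and $\vee\mathcal G_i$ is the supremum of those of the pairs (the Cs\'aki--Fischer theorem).
\end{itemize}
Spectral densities are normalized so that unit white noise has density $1$.

\subsection{Linear models}

\head{Model 1: Gaussian moving averages.} Let $L=2J+1\ge3$, $\lambda_k=2\pi k/L$, and
$$\Phi(\lambda)=\Big|\frac1L\sum_{j=0}^{L-1}e^{ij\lambda}\Big|^2,\qquad\varphi_k(\lambda)=\Phi(\lambda-\lambda_k)+\Phi(\lambda+\lambda_k),\quad1\le k\le J .$$
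The $\varphi_k$ are even, nonnegative trigonometric polynomials of degree less than $L$. They satisfy $\sum_k\varphi_k\le1$, $\int\varphi_k=2/L$, and $\varphi_k(\pm\lambda_l)=1\{k=l\}$ for $1\le l\le J$. For $0<\varepsilon\le1/2$ and $\omega\in\{-1,1\}^J$, let $G^\omega$ be the centered Gaussian process with spectral density
$$f_\omega=1+\varepsilon\sum_{k=1}^J\omega_k\varphi_k^2 ,$$
and let $\gamma_\omega$ be its autocovariance function. Since $|f_\omega-1|\le\varepsilon$, linear combinations with disjoint supports have correlation at most $\varepsilon/(1-\varepsilon)$. Hence
\begin{equation}\label{gmix}
\alpha_{G^\omega}(j)\le\varepsilon\,1\{j<2L\}.
\end{equation}
So $\sigma G^\omega\in\mathcal P_K$ when $\varepsilon\le K(2L)^{-b}$.

A trigonometric polynomial $u$ of degree less than $2L$ has at most four frequencies in each residue class modulo $L$. Therefore $L^{-1}\sum_{k=0}^{L-1}|u(\lambda_k)|^2\le4\int|u|^2$. With $\gamma_Z$ the autocovariance function of unit white noise and $\mathrm{Ham}$ the Hamming distance, this gives
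\begin{equation}\label{sep}
\|\gamma_\omega-\gamma_Z\|\ge\varepsilon/4,\qquad\|\gamma_\omega-\gamma_{\omega'}\|^2\ge\varepsilon^2\,\mathrm{Ham}(\omega,\omega')/L .
\end{equation}
Let $\Sigma_m(f)$ be the $m\times m$ Toeplitz matrix with symbol $f$. Since $0\le\varphi_k^2\le\varphi_k\le1$,
\begin{equation}\label{toep}
\|\Sigma_m(\varphi_k^j)\|_{S_2}^2\le\tr\Sigma_m(\varphi_k^j)\le2m/L,\qquad j=1,2 .
\end{equation}
We also recall that two centered normal laws, whose covariance matrices $\Sigma,\Sigma'$ have eigenvalues in $[1/2,3/2]$, have Kullback--Leibler divergence $O(\|\Sigma-\Sigma'\|_{S_2}^2)$.

\head{Model 2: Moving averages of rare shocks.} Rare long excursions are the classical means of showing that mixing conditions are sharp; see Doukhan et al.\ (1994). Let $d\ge1$ and $0<\kappa\le\min(1,K)$. Let the $\zeta_t\in\{-1,0,1\}$ be i.i.d., symmetric and independent of $Z$, with $P(\zeta_t\ne0)=\kappa d^{-b-1}$. Put
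$$X_t=\sigma Z_t+c_p\,d^{b/p}\sum_{j=0}^{d-1}\zeta_{t-j}.$$
A binomial variable with mean $\mu\le1$ has $p$-th moment at most $\sum_kk^p\mu^k/k!\lesssim\mu$. So $E|X_t|^p\le1$ for a small enough constant $c_p>0$ depending only on $p$.

Past and future share fewer than $d$ shocks, and none when they are at least $d$ apart. Setting the shared shocks to zero in the future makes it independent of the past, and alters it with probability at most $\kappa d^{-b}$. Thus $\alpha_X(j)\le\kappa d^{-b}1\{j<d\}$, and $X\in\mathcal P_K$. Finally,
\begin{equation}\label{shock}
\gamma(h)-\sigma^2\gamma_Z(h)=\kappa c_p^2\,d^{-c}(1-h/d)_+,\qquad\|\gamma-\sigma^2\gamma_Z\|\gtrsim\kappa d^{1/2-c}.
\end{equation}

\head{Proof of Theorem 1(ii):} Either $\rho_n=o(n^{-(2c-1)/(2b+2)})$ or $\rho_n=o(n^{-2b/(4b+1)})$. In both cases we let the first $\lfloor n/2\rfloor$ observations be $\sigma Z_t$. The remaining $m$ observations are an independent stretch of one of the two models. Fix a small $\kappa>0$.

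In the first case use Model 2 with $d=\lceil n^{1/(b+1)}\rceil$. By \eqref{shock}, the law of the sample lies in $\mathcal A_n(\rho_n,K)$ for large $n$. With probability at least $1-2\kappa$, no shock affects the sample. Hence $\Pi_n(\phi_n,\rho_n,K)\le E_0\phi_n+2\kappa$.

In the second case use $\sigma G^\omega$, with $L\asymp n^{2/(4b+1)}$ and $\varepsilon=\kappa(2L)^{-b}$. By \eqref{gmix} and \eqref{sep}, each of these laws lies in $\mathcal A_n(\rho_n,K)$ for large $n$. Following Ingster's method, we average over uniform $\omega$. Let $\Lambda_\omega$ be the likelihood ratio with respect to white noise, and let $A_\omega=\Sigma_m(f_\omega-1)$. This matrix has operator norm at most $\varepsilon$. A Gaussian integral and the series for the logarithm give
$$E_0\Lambda_\omega\Lambda_{\omega'}=\det(I-A_\omega A_{\omega'})^{-1/2}\le\exp\{\tfrac12\tr A_\omega A_{\omega'}+n\varepsilon^4\}.$$
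Here $\tr A_\omega A_{\omega'}=\varepsilon^2\omega^TH\omega'$, with $H_{kl}=\tr\Sigma_m(\varphi_k^2)\Sigma_m(\varphi_l^2)\ge0$. Since $\sum_l\varphi_l^2\le1$, \eqref{toep} shows that the row sums of $H$ are at most $2n/L$. So $\|H\omega'\|^2\le4n^2/L$. Average over $\omega$ using $\cosh x\le e^{x^2/2}$, and then over $\omega'$. As $L\le n$, the $\chi^2$ divergence of the mixture from white noise is at most
$$\exp(2\varepsilon^4n^2/L)-1\lesssim\kappa^4 .$$
Hence $\Pi_n(\phi_n,\rho_n,K)\le E_0\phi_n+O(\kappa^2)$. In both cases $\kappa$ is arbitrarily small. $\Box$

\medskip
The first case did not use $c>1/2$. For $c\le1/2$ it shows that there are changes of a fixed size which cannot be detected uniformly. So the restriction in \eqref{ac} is necessary.

The same models identify $\delta_n^*$ as the estimation rate. They also show that the screening in \eqref{screen} cannot be replaced by a lag window.

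\head{Corollary 2:} {\it Under \eqref{ac}, $\inf_{\hat\gamma}\sup_{\mathcal P_K}E\|\hat\gamma-\gamma\|\asymp\delta_n^*$, the infimum being over all estimators based on $n$ observations. If $a>1$, every estimator $\hat\gamma(h)=w_hn^{-1}\sum_{t\le n-h}X_tX_{t+h}$ with nonrandom weights has maximal risk $\gtrsim n^{-(2c-1)/(4c)}$. This exceeds $\delta_n^*$ by a power of $n$.}

\head{Proof:} The upper bound is Theorem 3(i). Comparing white noise with Model 2, as above, gives the second term of $\delta_n^*$. For the first term use Model 1 with $L\asymp n^{1/(2b+1)}$ and $\varepsilon=\kappa(2L)^{-b}$. By \eqref{toep}, changing one sign gives Kullback--Leibler divergence $O(\kappa^2)$. By \eqref{sep}, $\|\gamma_\omega-\gamma_{\omega'}\|\ge\varepsilon\,\mathrm{Ham}(\omega,\omega')/L$. For small $\kappa$, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives risk $\gtrsim\varepsilon$.

For the last assertion let $d=4\lceil n^{1/(2c)}\rceil$, and consider the lags $1\le h\le d/2$. Suppose that $w_h(1-h/n)<1/2$ for at least half of them. Then by \eqref{shock} the bias under Model 2 has norm $\gtrsim d^{1/2-c}$. Otherwise $w_h\ge1/2$ for at least half of them. At such a lag $E_0|\hat\gamma(h)|\gtrsim n^{-1/2}$, because $\sum_tZ_tZ_{t+h}$ has variance $n-h$ and fourth moment $O(n^2)$. Jensen's inequality then gives risk $\gtrsim(d/n)^{1/2}$. Both bounds are of order $n^{-(2c-1)/(4c)}$. The comparison with $\delta_n^*$ follows from $b+1<2c<2b+1$. $\Box$

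\subsection{A nonlinear model}

\head{Model 3: Regime switching.} Fix $n\ge L$, with $L$ and $\varepsilon$ as in Model 1. Mark each integer independently with probability $1/n$. At each mark a new regime starts: draw a fresh uniform $\omega$, and run a fresh stretch of $G^\omega$ until just before the next mark. The resulting process $S$ is strictly stationary.

A sample of length $n$ from $S$ often contains exactly one switch. Nevertheless $S$ can have uniformly small strong mixing coefficients. What matters for them is how well a single sign $\omega_k$ can be learned, however many signs there are.

\head{Lemma 5:} {\it With an absolute constant $C$, for all $j\ge1$,
$$\alpha_S(j)\le\min\{C\varepsilon(n/L)^{1/2},\ (1-1/n)^j\}.$$}

\head{Proof:} Let $A\in\sigma(S_t:t\le0)$ and $B\in\sigma(S_t:t\ge j)$. The intersection of $B$ with the event that $[1,j]$ contains a mark is independent of $A$. This proves the second bound.

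For the first bound, we begin with the maximal correlation $\varrho_u$ between a uniform $\omega$ and $u$ consecutive values of $G^\omega$. Write
$$f_\omega=\Big(1-\sum_k\varphi_k\Big)+\sum_k\varphi_k\,(1+\varepsilon\omega_k\varphi_k).$$
By the Fej\'er--Riesz theorem, $\varphi_k$ is the squared modulus of the transfer function of a real filter of length at most $L$. So $G^\omega$ can be realized as a sum of filtered Gaussian processes $V_k$, with spectral densities $1+\varepsilon\omega_k\varphi_k$, and one further process. The pairs $(\omega_k,V_k)$ and the further process are all independent. The $u$ values of $G^\omega$ involve at most $u+L$ consecutive values of each $V_k$.

Let $p_\pm$ be the densities of those values of $V_k$ given $\omega_k=\pm1$. Their squared maximal correlation with $\omega_k$ is
$$\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\,dv\le\int(\sqrt{p_+}-\sqrt{p_-})^2dv .$$
The right side is at most the Kullback--Leibler divergence, which is $O(\varepsilon^2(u+L)/L)$ by \eqref{toep}. The Cs\'aki--Fischer theorem now gives $\varrho_u\lesssim\varepsilon(1+u/L)^{1/2}$.

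Let $\mathcal M$ be the set of marks. The probability $P(A\mid\mathcal M)$ depends only on the marks at times $\le0$. Since each $G^\omega$ is stationary, $P(B\mid\mathcal M)$ depends only on the marks at times $\ge1$. These two probabilities are therefore independent, and
$$\Cov(1_A,1_B)=E\Cov(1_A,1_B\mid\mathcal M).$$
Condition on $\mathcal M$. Let $\omega$ be the sign vector of the regime containing time $0$, and let $u$ be the number of times $t\le0$ in that regime. All other regimes are independent of it and of each other, and each lies on one side of the cut. So \eqref{gmix} gives $|\Cov(1_A,1_B\mid\mathcal M,\omega)|\le\varepsilon$. Also, given $\mathcal M$, the standard deviation of $P(A\mid\mathcal M,\omega)$ is at most $\varrho_u$. Hence $|\Cov(1_A,1_B\mid\mathcal M)|\le\varepsilon+\varrho_u$. Since $Eu=n\ge L$, Jensen's inequality completes the proof. $\Box$

\medskip
Let $\Omega_n$ be the event that $\{2,\dots,n\}$ contains exactly one mark, that this mark is at $k+1$ with $k\in[\tau n,(1-\tau)n]$, and that the sign vectors before and after it differ in at least $J/4$ places. Then
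\begin{equation}\label{one}
P(\Omega_n)\to(1-2\tau)/e\qquad\text{as }n,L\to\infty .
\end{equation}
On $\Omega_n$, given the marks and the signs, $(S_1,\dots,S_n)$ consists of independent stretches of two processes of Model 1. By \eqref{sep}, their autocovariance functions are at distance at least $\varepsilon/4$.

\head{Proof of Theorem 2(iii):} If $\rho_n=o(n^{-(2c-1)/(2b+2)})$, the assertion follows from Theorem 1(ii). So let $\rho_n=o(n^{-b/(2b+1)})$. Suppose that, for some $\pi_0>e\eta/(1-2\tau)$,
\begin{equation}\label{contra}
\limsup_n\Pi_n(\phi_n,\rho_n,K)>\pi_0\qquad\text{for every }K .
\end{equation}
We construct one strong mixing process on which the tests exceed their level. The plan of defeating a test along a subsequence, one scale at a time, is the one used by Ryabko (2010) for ergodic processes.

Let $X^{(0)}=\sigma Z$ and $n_0=1$. Suppose that $n_{i-1}$ and a process $X^{(i-1)}$ with geometrically decaying mixing coefficients have been defined. Choose $K_i$ such that $\alpha_{X^{(i-1)}}(j)\le(K_i-1)j^{-b}$ for all $j$. Put $\sigma_i=\sigma2^{-i}(2n_{i-1})^{-1/2}$. For each $n$, let $L$ be the least odd integer $\ge n^{1/(2b+1)}$, and let $\varepsilon=2^{-i}(2L)^{-b}$. By \eqref{one} and \eqref{contra} we can choose $n=n_i>n_{i-1}$, with $3\le L\le n$, such that
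$$\sigma_i^2\varepsilon/4\ge\rho_n,\qquad P(\Omega_n)\ge(1-2\tau)/e-2^{-i},\qquad\Pi_n(\phi_n,\rho_n,K_i)>\pi_0 .$$
Let $S^{(i)}$ be Model 3 with these parameters, independent of everything constructed so far. Put $X^{(i)}=X^{(i-1)}+\sigma_iS^{(i)}$. By Lemma 5, its mixing coefficients again decay geometrically.

Condition on the marks and signs of $S^{(i)}$. On $\Omega_{n_i}$, the conditional law of the first $n_i$ values of $X^{(i)}$ belongs to $\mathcal A_{n_i}(\rho_{n_i},K_i)$. Indeed, its two regimes are $X^{(i-1)}+\sigma_iG^\omega$ and $X^{(i-1)}+\sigma_iG^{\omega'}$, whose autocovariance functions differ by at least $\sigma_i^2\varepsilon/4$. The mixing bounds follow from \eqref{gmix} and the choice of $K_i$. The moment bound follows from $\sum_i\sigma_i\le\sigma$. Therefore
\begin{equation}\label{rej}
E\phi_{n_i}(X^{(i)})\ge\pi_0\{(1-2\tau)/e-2^{-i}\}.
\end{equation}

The series $X=\sigma Z+\sum_i\sigma_iS^{(i)}$ converges almost surely and defines a strictly stationary process. By Lemma 5 and dominated convergence,
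$$\alpha_X(j)\le\sum_i\min\{C2^{-i},(1-1/n_i)^j\}\to0\qquad\text{as }j\to\infty .$$
So $X$ is strong mixing.

Shifting a $N(0,\sigma^2I)$ vector by $v$ changes its law by at most $\|v\|/\sigma$ in total variation. Condition on all the $S^{(l)}$, and note that $E(S_t^{(l)})^2\le2$. It follows that the laws of the first $n_i$ values of $X$ and of $X^{(i)}$ differ by at most $\sigma^{-1}\sum_{l>i}\sigma_l(2n_i)^{1/2}\le2^{-i}$. With \eqref{rej} this gives
$$\limsup_nE\phi_n(X)\ge\pi_0(1-2\tau)/e>\eta,$$
which contradicts $\alpha$-validity. $\Box$

\head{Remark:} By \eqref{level}, the test of Theorem 2(ii) keeps its asymptotic level uniformly over each class of stationary processes $\{X:\alpha_X(j)\le a_j\text{ for all }j\}$ with $a_j\to0$. For tests with this stronger property, the bound in Theorem 2(iii) holds for every fixed $K$. To see this when $\rho_n=o(n^{-b/(2b+1)})$, use at sample size $n$ the single process $\sigma S$, with $L$ as above and $\varepsilon=\kappa_n(2L)^{-b}$. Let $\kappa_n\to0$ slowly enough that $\sigma^2\varepsilon/4\ge\rho_n$ for large $n$. By Lemma 5 these processes share the envelope $a_j=\sup_n\min\{C\kappa_n,(1-1/n)^j\}$, which tends to zero. Now apply \eqref{one}.

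\section{Conclusion}

For centered processes with $p$ moments and strong mixing rate $j^{-b}$, where $b(1-2/p)>1/2$, the smallest interior change in the autocovariance function that can be detected has order $\delta_n$. This order is attained by a test that is valid for every stationary absolutely regular process. For tests that are valid at a small level for every stationary strong mixing process, and that do not depend on $K$, it is replaced by the estimation rate $\delta_n^*$.

The results concern rates. We have not optimized constants or studied finite sample behaviour. Adaptation to unknown $p$ and $b$ is obtained only up to a factor $n^\epsilon$, and its exact cost remains open.

\end{document}
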